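\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lipschitz Alternance Theorems for Chebyshev Polynomial and Spline Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best uniform polynomial approximation of a continuous function is characterised by alternance, but it is not a Lipschitz function of the data. We ask whether Lipschitz dependence can be recovered when alternance is relaxed to the $\beta$-alternance of Crouzeix, Sukhorukova and Ugon. The answer is positive for every $\beta\in(0,1)$. For polynomials, for splines with fixed knots and for every weak Chebyshev space of dimension $N$, we construct a globally Lipschitz operator whose error always has $N+1$ points of $\beta$-alternance. Its constant is at most $(CN^7/(1-\beta))^{N+1}$, with $C$ absolute. The same bound holds for every $N$-dimensional space of continuous functions on a compact set, once alternance is replaced by its convex hull form. In this generality an exponent proportional to $N$ is necessary. For polynomials in one variable, the exact order in $1-\beta$ is obtained for degree one and remains open for higher degrees.
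\end{abstract}

\noindent\textbf{Keywords:} Chebyshev approximation, alternance, polynomial splines, Lipschitz selections.\\
\noindent\textbf{AMS classification:} 41A50, 41A15, 41A65, 54C65, 90C34.

\section{Introduction}\label{sec:one}

Let $\Pi_n$ be the space of polynomials of degree at most $n$, and let $\|\cdot\|$ be the uniform norm. Given $f\in C[a,b]$, consider the problem
\[
\min_{\pi\in\Pi_n}\|f-\pi\|.
\]
Following Crouzeix, Sukhorukova and Ugon \cite{CSU}, we say that a function $r$ has $k$ points of \emph{$\beta$-alternance}, where $0<\beta\le1$, if there are $t_1<\dots<t_k$ and $s\in\{-1,1\}$ with
\[
s(-1)^i\,r(t_i)\ge\beta\|r\|,\qquad i=1,\dots,k.
\]
A polynomial $\pi$ is optimal exactly when $f-\pi$ has $n+2$ points of $1$-alternance. In \cite{CSU}, the same condition with $\beta<1$ serves as an approximate optimality condition and as a stopping rule.

The optimal polynomial is not a Lipschitz function of $f$ when $n\ge1$; see \cite{Cline}. The relaxed condition leaves some freedom, since it survives small perturbations with a small loss in $\beta$ \cite[Proposition 3.1]{CSU}. This suggests the following question.

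\begin{quote}
\emph{Given $\beta<1$, can one assign to every $f$ a polynomial, or a spline, which satisfies the $\beta$-alternance condition and is a globally Lipschitz function of $f$?}
\end{quote}

The closest earlier results concern near-best approximation. If the error is only required to be within a factor $1/\beta$ of the optimum, then Lipschitz choices exist, with constants of order $1/(1-\beta)$; see Al'brecht \cite{Alb}. The $\beta$-alternance condition implies this requirement, but it is much stronger. For example, let $f$ be the broken line on $[-1,1]$ with $f(\pm\delta)=\pm1$ which vanishes outside $[-2\delta,2\delta]$. As $\delta\to0$, the zero polynomial is optimal within a factor $1+o(1)$, and yet its error has only two points of alternance, whatever $\beta$ is. Moreover, near-best approximations form a convex set, whereas $\beta$-alternance is not a convex condition.

In section~\ref{sec:two}, we answer the question for an arbitrary finite-dimensional space, using the convex hull form of alternance. The Lipschitz constant depends only on $\beta$ and on the dimension. Section~\ref{sec:three} deduces the alternance theorem for polynomials and weak Chebyshev spaces. Section~\ref{sec:four} deals with splines with fixed knots, where even a continuous choice can be impossible for $\beta=1$. Finally, section~\ref{sec:five} shows that, for general spaces, the exponent of $1/(1-\beta)$ has to grow linearly with the dimension.

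\section{A general selection theorem}\label{sec:two}

Let $Q$ be a compact metric space and $G\subset C(Q)$ a subspace of dimension $N\ge1$. Throughout the paper,
\[
E(f)=\min_{g\in G}\|f-g\|,\qquad \eps=1-\beta .
\]
For a signed point $\tau=(t,s)\in Q\times\{-1,1\}$ and $h\in C(Q)$, we write $h[\tau]=s\,h(t)$.

\begin{defin}
An element $g\in G$ is \emph{$\beta$-balanced} for $f$ if there are finitely many signed points $\tau_i$ and weights $y_i>0$ with sum $1$ such that
\begin{equation}\label{bal}
(f-g)[\tau_i]\ge\beta\|f-g\|\quad\forall\,i,\qquad\sum_iy_i\,h[\tau_i]=0\quad\forall\,h\in G.
\end{equation}
\end{defin}

By Carath\'eodory's theorem, $N+1$ points are enough. For $\beta=1$, this is the classical characterisation of best approximations \cite[Chapter 3]{Cheney}. The sum $\sum_iy_i(f-h)[\tau_i]$ does not depend on $h\in G$, so (\ref{bal}) implies
\begin{equation}\label{near}
\beta\|f-g\|\le E(f).
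\end{equation}
The condition also expresses backward stability. If the residual $f-g$ is truncated at the levels $\pm\beta\|f-g\|$, then $g$ becomes an \emph{exact} best approximation of a function at distance $\eps\|f-g\|$ from $f$.

\begin{thm}\label{thm:main}
Let $\beta\in(0,1)$. There exists $S:C(Q)\to G$ such that, for all $f,f'\in C(Q)$:
\begin{enumerate}
\item $S(f)$ is $\beta$-balanced for $f$;
\item $S(\lambda f+g)=\lambda S(f)+g$ for all $\lambda\in\R$ and $g\in G$;
\item $\displaystyle\|S(f)-S(f')\|\le\Big(\frac{300N^7}{1-\beta}\Big)^{N+1}\|f-f'\|$.
\end{enumerate}
\end{thm}

The idea is to start from a convex set of near-best approximations and to cut it $N$ times. Each cut is directed by the points which are almost extreme for \emph{all} elements of the current set. As long as these points do not satisfy (\ref{bal}), each new direction is almost orthogonal to the previous ones. This cannot go on for more than $N$ steps.

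\subsection{Tools from convex geometry}

We use the following standard facts; see \cite{Sch}.

By John's theorem, $G$ carries a Euclidean norm with $\|g\|\le|g|\le\sqrt N\|g\|$. Define $u_\tau\in G$ by $\ip{u_\tau}{g}=g[\tau]$. Then $|u_\tau|\le1$. Let $\xi$ be a standard Gaussian vector in $G$, and let $\Ex$ denote expectation.

Let $K\subset G$ be nonempty, compact and convex. If an affine function is nonnegative on $K$, then its value at the centroid of $K$ is at least $1/(N+1)$ times its maximum on $K$. We call this the \emph{centroid inequality}. The \emph{Steiner point}
\[
\mathrm{st}(K)=\Ex\big[\,\xi\,\max_{g\in K}\ip{\xi}{g}\,\big]
\]
belongs to $K$ and commutes with translations and with $K\mapsto-K$. The formula shows that it is $\sqrt N$-Lipschitz for the Hausdorff distance.

For a closed convex cone $C\subset G$, let $P_C$ be the Euclidean projection onto $C$, and set
\[
C^*=\{v:\ip{v}{u}\ge0\ \ \forall\,u\in C\},\qquad m(C)=\Ex\,P_C\xi .
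\]
The gradient of $\frac12|P_Cx|^2$ is $P_Cx$. Hence, Gaussian integration by parts gives
\begin{equation}\label{parts}
m(C)=\tfrac12\,\Ex\big[\,\xi\,|P_C\xi|^2\,\big].
\end{equation}
Note that $|P_C\xi|^2=|\xi|^2-\mathrm{dist}(\xi,C)^2$ increases with $C$. In particular, the integral below is well defined.

\begin{pro}\label{pro:cone}
Let $C(l)$, $l\ge0$, be a nondecreasing family of closed convex cones. Let $I\subset[0,\infty)$ be an interval of length $\Delta>0$, and set $z=\Delta^{-1}\int_Im(C(l))\,dl$.

a) $m(C)\in C\cap C^*$ and $|m(C)|\le\sqrt N$ for every closed convex cone $C$.

b) Assume that, for each $l\in I$, the cone $C(l)$ is generated by a nonempty compact set whose convex hull does not contain $0$. Then $|z|\ge(2\pi N)^{-1/2}$.

c) Let $z'$ be obtained in the same way from a second nondecreasing family $C'(l)$, and let $s\ge0$. If $C(l)\subset C'(l+s)$ and $C'(l)\subset C(l+s)$ for all $l\in I$, then $|z-z'|\le Ns/\Delta$.
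\end{pro}

\begin{proof}
a) Clearly $m(C)\in C$ and $|m(C)|\le\Ex|\xi|\le\sqrt N$. By Moreau's decomposition, $P_C\xi-\xi\in C^*$. Taking expectations gives $m(C)\in C^*$.

b) Fix $l\in I$ and write $C=C(l)$. Normalising the point of the convex hull nearest to $0$, we obtain a unit vector $e\in C\cap C^*$. Then $\ip{e}{P_C\xi}\ge0$ and $\ip{e}{P_C\xi-\xi}\ge0$. Hence,
\[
|m(C)|\ge\Ex\max(0,\ip{e}{\xi})=(2\pi)^{-1/2}.
\]
Let $e_l=m(C(l))/|m(C(l))|$. The cones are nested, so a) gives $0\le\ip{e_l}{e_{l'}}\le1$. The symmetric matrix $A=\Delta^{-1}\int_Ie_le_l^T\,dl$ has trace $1$. Therefore,
\[
2\pi|z|^2\ge\frac1{\Delta^2}\int_I\int_I\ip{e_l}{e_{l'}}^2\,dl\,dl'=\mathrm{tr}(A^2)\ge\frac1N .
\]

c) Fix $\xi$. The functions $\varphi(l)=|P_{C(l)}\xi|^2$ and $\psi(l)=|P_{C'(l)}\xi|^2$ take their values in $[0,|\xi|^2]$, and
\[
\int_I\varphi\le\int_{I+s}\psi\le\int_I\psi+s|\xi|^2 .
\]
The roles of $\varphi$ and $\psi$ can be exchanged. By (\ref{parts}) and the Cauchy--Schwarz inequality, every unit vector $e$ satisfies
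\[
\ip{e}{z-z'}\le\frac{s}{2\Delta}\,\Ex\big[\,|\ip{e}{\xi}|\,|\xi|^2\big]\le\frac{s}{2\Delta}\sqrt{N(N+2)}\le\frac{Ns}{\Delta}.\qedhere
\]
\end{proof}

\subsection{Construction of a balanced approximation}

Assume for the moment that $E(f)=1$. Set
\[
\Delta=\frac{\eps}{N+1},\qquad\eta=\frac{\Delta}{6N^3},\qquad a_\tau(g)=1+\eta-(f-g)[\tau].
\]
The slack $a_\tau$ is an affine function of $g$ with gradient $u_\tau$. For a nonempty compact convex set $K\subset G$ and $l\ge0$, let
\[
U(K,l)=\{\,u_\tau:\ \max_{g\in K}a_\tau(g)\le l\,\}.
\]
This set is compact. It grows when $l$ increases and when $K$ shrinks. Let $C(K,l)$ be the closed convex cone which it generates, with $C(K,l)=\{0\}$ if it is empty.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Construction of the sets $K_j$}

\smallskip
\textbf{Initialisation.} Let
\[
K_0=\{g\in G:\|f-g\|\le1+\eta\}=\{g\in G:a_\tau(g)\ge0\ \ \forall\,\tau\}.
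\]
\textbf{Step $j$, for $j=1,\dots,N$.} Let
\begin{align*}
z_j&=\frac1\Delta\int_{j\Delta}^{(j+1)\Delta}m\big(C(K_{j-1},l)\big)\,dl,\\
K_j&=\Big\{g\in K_{j-1}:\ \ip{z_j}{g}\ge\max_{h\in K_{j-1}}\ip{z_j}{h}-\eta\Big\}.
\end{align*}
\textbf{End.} Set $S(f)=\mathrm{st}(K_N)$.
}}
\medskip

All the sets $K_j$ are nonempty, compact and convex. Their Euclidean diameter is at most $4\sqrt N$.

\begin{pro}\label{pro:bal}
Every $g\in K_N$ is $\beta$-balanced for $f$.
\end{pro}

\begin{proof}
If $g\in K_N$ and $a_\tau(g)\le\eps$, then
\[
(f-g)[\tau]\ge1+\eta-\eps\ge\beta(1+\eta)\ge\beta\|f-g\|.
\]
It is therefore enough to prove that $0$ belongs to the convex hull of $U(K_N,\eps)$. Assume that it does not.

i) At the centroid $c$ of $K_0$ we have $\|f-c\|\ge1$, so $a_\tau(c)\le\eta$ for some $\tau$. By the centroid inequality, $a_\tau\le(N+1)\eta\le\Delta$ on $K_0$. Consequently, for $0\le j\le N$ and $\Delta\le l\le\eps$, the set $U(K_j,l)$ is nonempty and its convex hull does not contain $0$.

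Set $C_j=C(K_j,(j+1)\Delta)$. For $j\Delta\le l\le(j+1)\Delta$, we have $C_{j-1}\subset C(K_{j-1},l)\subset C_j$. Proposition~\ref{pro:cone} gives
\[
z_j\in C_j\cap C_{j-1}^*,\qquad|z_j|\ge(2\pi N)^{-1/2},\qquad j=1,\dots,N.
\]
Let $v_j=z_j/|z_j|$. Let $v_{N+1}$ be a unit vector in $C_N^*$, which exists by separation.

ii) Fix $1\le j\le N$. Let $c$ be the centroid of $K_j$ and $\mu=\Delta/(N+1)$. We claim that $c+\mu v_{j+1}\in K_j$.

If $\max_{K_j}a_\tau\le(j+1)\Delta$, then $u_\tau\in C_j$, so $a_\tau$ does not decrease in the direction $v_{j+1}\in C_j^*$. For any other $\tau$, the centroid inequality gives $a_\tau(c)\ge\mu$, and $|u_\tau|\le1$. Thus $c+\mu v_{j+1}\in K_0$. Next, $z_i\in C_i\subset C_j$ for $i\le j$, so $\ip{z_i}{v_{j+1}}\ge0$. The cuts made at steps $1,\dots,j$ are therefore respected, and the claim follows.

iii) For $i\le j$, the function $\ip{z_i}{\cdot}$ varies by at most $\eta$ on $K_j$. Hence $0\le\mu\ip{z_i}{v_{j+1}}\le\eta$, and
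\[
0\le\ip{v_i}{v_{j+1}}\le\frac{\sqrt{2\pi N}\,(N+1)}{6N^3}<\frac1N .
\]
The Gram matrix of the unit vectors $v_1,\dots,v_{N+1}$ is then strictly diagonally dominant. These vectors are linearly independent, which contradicts $\dim G=N$.
\end{proof}

\subsection{Stability of the construction}

We say that two convex sets $K,K'$ are \emph{$\kappa$-close} if
\[
K\subset(1+\kappa)K'-\kappa K'\quad\text{and}\quad K'\subset(1+\kappa)K-\kappa K.
\]
For sets of diameter at most $4\sqrt N$, this implies that the Hausdorff distance is at most $4\sqrt N\kappa$.

\begin{pro}\label{pro:stab}
Let $E(f)=E(f')=1$ and $\delta=\|f-f'\|>0$. Denote by a prime the objects built from $f'$. Then $K_j$ and $K_j'$ are $\kappa_j$-close, where
\[
\kappa_j=\frac\delta\eta\Big(1+\frac{24N^3}{\eta}\Big)^j,\qquad j=0,\dots,N.
\]
\end{pro}

\begin{proof}
We argue by induction. By symmetry, only one inclusion has to be checked each time.

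i) Let $g\in K_0$ and let $g^*$ be a best approximation of $f'$. The point $g_1=(g+\kappa_0g^*)/(1+\kappa_0)$ satisfies
\[
\|f'-g_1\|\le\frac{1+\eta+\delta+\kappa_0}{1+\kappa_0}=1+\eta .
\]
Thus $g=(1+\kappa_0)g_1-\kappa_0g^*$ with $g_1,g^*\in K_0'$.

ii) Assume that $K=K_{j-1}$ and $K'=K_{j-1}'$ are $\kappa$-close, with $\kappa=\kappa_{j-1}$. Any $g\in K$ can be written
\begin{equation}\label{dec}
g=(1+\kappa)g_1-\kappa g_2,\qquad g_1,g_2\in K'.
\end{equation}
Since $a'_\tau(g_2)\ge0$, we have $a_\tau(g)\le\delta+(1+\kappa)a_\tau'(g_1)$. Also $\delta\le\kappa\eta\le\kappa\eps$. Hence $C(K',l)\subset C(K,l+2\kappa\eps)$ for all $l\le\eps$. Proposition~\ref{pro:cone}~c) gives
\[
|z_j-z_j'|\le2N\kappa\eps/\Delta\le4N^2\kappa .
\]

iii) Let $g_3$ maximise $\ip{z_j'}{\cdot}$ on $K'$, and set $d(h)=\ip{z_j'}{g_3-h}$. Then $K_j'=\{h\in K':d(h)\le\eta\}$, and $d\le4N$ on $K'$. Choose $\hat g\in K$ with $|\hat g-g_3|\le4\sqrt N\kappa$. For $g\in K_j$,
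\begin{align*}
d(g)&=\ip{z_j'}{g_3-\hat g}+\ip{z_j'-z_j}{\hat g-g}+\ip{z_j}{\hat g-g}\\
&\le4N\kappa+16N^{5/2}\kappa+\eta .
\end{align*}
Write $g$ as in (\ref{dec}). Let $\nu=24N^3\kappa/\eta$, so that $\kappa_j=\kappa+\nu$, and consider the points
\[
h_1=\frac{(1+\kappa)g_1+\nu g_3}{1+\kappa_j},\qquad h_2=\frac{\kappa g_2+\nu g_3}{\kappa_j}
\]
of $K'$. Then $g=(1+\kappa_j)h_1-\kappa_jh_2$. Moreover, $d(h_2)\le4N\kappa/\nu\le\eta$ and
\[
(1+\kappa_j)\,d(h_1)=d(g)+\kappa\,d(g_2)\le\eta+24N^3\kappa=(1+\nu)\eta .
\]
Therefore $h_1,h_2\in K_j'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the set $\{E=1\}$, the map $S$ is odd and commutes with the addition of elements of $G$. Since $\eta\ge\eps/(12N^4)$, Proposition~\ref{pro:stab} gives on this set
\[
\|S(f)-S(f')\|\le4N\kappa_N\le L\|f-f'\|,\qquad L=\frac{48N^5}{\eps}\Big(\frac{300N^7}{\eps}\Big)^N .
\]
Define $S(f)=E(f)\,S(f/E(f))$ for $f\notin G$, and $S(f)=f$ for $f\in G$. Then 2 holds. Assertion 1 follows from Proposition~\ref{pro:bal} when $f\notin G$. When $f\in G$, take one point with both signs.

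To prove 3, let $\delta=\|f-f'\|$ and $e=E(f)\ge e'=E(f')$, so that $e-e'\le\delta$. If $e'=0$, then $\|S(f)-S(f')\|\le2e+\delta\le3\delta$. Otherwise, subtract a best approximation of $f$ from both functions, so that $\|f\|=e$. Then
\[
S(f)-S(f')=(e-e')\,S(f/e)+e'\big(S(f/e)-S(f'/e')\big),
\]
where $\|S(f/e)\|\le3$ and $e'\|f/e-f'/e'\|\le2\delta$. The Lipschitz constant of $S$ is thus at most $3+2L\le(300N^7/\eps)^{N+1}$.
\end{proof}

\section{A Lipschitz version of the alternance theorem}\label{sec:three}

An $N$-dimensional space $G\subset C[a,b]$ is a \emph{Haar space} if its nonzero elements have at most $N-1$ zeros. It is a \emph{weak Chebyshev space} if none of its elements takes strictly alternating signs at $N+1$ points. We use the following result of Jones and Karlovitz \cite{JK}: if $G$ is weak Chebyshev and $\kappa>0$, there are a Haar space $G'$ and a linear bijection $J:G\to G'$ such that $\|Jg-g\|\le\kappa\|g\|$ for all $g\in G$.

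\begin{thm}[Lipschitz alternance theorem]\label{thm:alt}
Let $G\subset C[a,b]$ be a weak Chebyshev space of dimension $N$, for instance $\Pi_n$ with $N=n+1$. Let $\beta\in(0,1)$. There exists $S:C[a,b]\to G$ such that $f-S(f)$ has $N+1$ points of $\beta$-alternance for every $f$, and
\[
\|S(f)-S(f')\|\le\Big(\frac{1800N^7}{1-\beta}\Big)^{N+1}\|f-f'\|\qquad\forall\,f,f'\in C[a,b].
\]
\end{thm}

\begin{proof}
\begin{enumerate}
\item \textbf{Haar spaces.} Take $S$ from Theorem~\ref{thm:main}. There is nothing to prove if $f\in G$. Otherwise, choose at most $N+1$ distinct signed points satisfying (\ref{bal}). No point of $[a,b]$ occurs with both signs. In a Haar space, the evaluations at $N$ distinct points are independent, so there are exactly $N+1$ points. The collocation determinants at $N$ increasing points all have the same sign. By Cramer's rule, the signs of our points alternate.

\item \textbf{Weak Chebyshev spaces.} Take $G'$ and $J$ as above with $\kappa=\eps/(24(N+1))$. Then $\|J^{-1}\|\le2$. Let $S'$ be given by Theorem~\ref{thm:main} for $G'$ and $\beta'=1-\eps/2$. By Auerbach's lemma, there is a linear projection $T$ onto $G$ with $\|T\|\le N$. Set
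\[
h=f-Tf,\qquad S(f)=Tf+J^{-1}S'(h),\qquad M=\|f-S(f)\|.
\]
By (\ref{near}), $\|S'(h)\|\le3\|h\|\le3(N+1)E(f)\le3(N+1)M$. The residuals $r=f-S(f)$ and $r'=h-S'(h)$ therefore satisfy
\[
\|r-r'\|\le2\kappa\|S'(h)\|\le\eps M/4 .
\]
By the first part, $r'$ has $N+1$ points of $\beta'$-alternance. At these points, the signed values of $r$ are at least
\[
(1-\eps/2)(1-\eps/4)M-\eps M/4\ge\beta M .
\]
Finally, $S'$ has Lipschitz constant at most $\Lambda'=(600N^7/\eps)^{N+1}$. That of $S$ is at most $N+2(N+1)\Lambda'\le3^{N+1}\Lambda'$.\qedhere
\end{enumerate}
\end{proof}

In \cite{CSU}, the residual is centred before its alternance points are counted. When $G$ contains the constants, this makes no essential difference. Centring shifts our residual by at most $\eps M/2$. It changes $\eps$ into at most $3\eps/2$, and a Lipschitz constant $\Lambda$ into at most $2\Lambda+1$.

Let $\Lambda_n(\beta)$ be the infimum of the Lipschitz constants of the maps $S:C[a,b]\to\Pi_n$ whose residuals all have $n+2$ points of $\beta$-alternance. The next proposition shows that $\Lambda_n(\beta)$ is unbounded as $\beta\to1$ for $n\ge1$, and gives its order for $n=1$. Part a) only uses (\ref{near}), and is of the same nature as the lower bounds in \cite{Alb}.

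\begin{pro}\label{pro:poly}
a) If $n\ge1$ and $0<\eps\le1/48$, then $\Lambda_n(\beta)\ge1/(192n^2\eps)$.

b) $\Lambda_1(\beta)\le35/\eps$ for all $\beta\in(0,1)$.
\end{pro}

\begin{proof}
We may assume that $[a,b]=[0,1]$.

a) Let $\rho=24\eps$ and $0<\delta<\rho$. Choose a continuous $\psi$ which vanishes on $[2\rho,1]$, with $\|\psi\|=1$, $\psi(0)=\psi(\rho)=1$ and $\psi(\delta)=\psi(\rho+\delta)=-1$. Set
\[
f_\pm=\psi\pm\tfrac12\min(t,2\rho),\qquad q_\pm=S(f_\pm)\mp t/2 .
\]
Since $\|f_\pm\mp t/2\|\le1$, we have $\|f_\pm-S(f_\pm)\|\le1/\beta\le1+2\eps$. Hence $\|q_\pm\|\le3$, $q_\pm\ge-2\eps$ at $0$ and $\rho$, and $q_\pm\le2\eps$ at $\delta$ and $\rho+\delta$. For $\delta$ small enough, Markov's inequality $\|q'\|\le2n^2\|q\|$ gives $|q_\pm|\le3\eps$ at $0$ and $\rho$.

The polynomial $S(f_+)-S(f_-)=t+q_+-q_-$ thus increases by at least $\rho-12\eps=\rho/2$ between $0$ and $\rho$. By Markov's inequality, its norm is at least $1/(4n^2)$. On the other hand, $\|f_+-f_-\|=48\eps$.

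b) Let $Tf\in\Pi_1$ interpolate $f$ at $0$ and $1$. For $c\in\R$, set
\[
r_c(t)=(f-Tf)(t)-ct,\qquad D^\pm(c)=\max_{s\le t}\,\pm\big(r_c(t)-r_c(s)\big).
\]
The function $D^+-D^-$ is continuous and nonincreasing. Hence, there is a unique $c$ with $D^+(c)-D^-(c)=\eps c/2$. Define
\[
S(f)=Tf+ct+\tfrac12(\max r_c+\min r_c),\qquad M=\|f-S(f)\|.
\]
Then $\max(D^+,D^-)=2M$ and $|c|=|r_c(1)-r_c(0)|\le2M$. Therefore $\min(D^+,D^-)\ge(2-\eps)M$. The residual rises somewhere from at most $-\beta M$ to at least $\beta M$, and it also falls somewhere between these levels. This gives three points of $\beta$-alternance.

If $f$ changes by $\delta$ in norm, each function $D^\pm$ changes by at most $4\delta$. So $c$ changes by at most $16\delta/\eps$, and $S(f)$ by at most $3\delta+32\delta/\eps$.
\end{proof}

\section{Splines with fixed knots}\label{sec:four}

Fix integers $n_0,\dots,n_p\ge1$. Let $X$ be the set of knot vectors $x$ with
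\[
a=x_0<x_1<\dots<x_{p+1}=b.
\]
Let $\Sigma(x)$ be the space of continuous functions whose restriction to each $[x_i,x_{i+1}]$ belongs to $\Pi_{n_i}$. Its dimension is $N=1+n_0+\dots+n_p$, and it is weak Chebyshev by \cite[Proposition 4.2]{CSU}.

Exact best approximation is even less stable here than for polynomials. N\"urnberger and Sommer \cite{NS} proved that splines of degree $n$ with $p$ simple knots admit a continuous selection of best approximations if and only if $p\le n+1$. In particular, there is none for broken lines with three or more interior knots. This obstruction disappears as soon as $\beta<1$.

\begin{thm}\label{thm:spl}
Let $\beta\in(0,1)$. There are maps $S_x:C[a,b]\to\Sigma(x)$, $x\in X$, such that:
\begin{enumerate}
\item $f-S_x(f)$ always has $n_0+\dots+n_p+2$ points of $\beta$-alternance;
\item $S_x$ is Lipschitz with constant $(1800N^7/(1-\beta))^{N+1}$, whatever the positions of the knots;
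\item the map $(x,f)\mapsto S_x(f)$ is continuous from $X\times C[a,b]$ to $C[a,b]$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\bar x\in X$, and take $S$ from Theorem~\ref{thm:alt} for $\Sigma(\bar x)$. Let $\phi_x$ be the piecewise affine homeomorphism of $[a,b]$ which sends each $\bar x_i$ to $x_i$. Set
\[
S_x(f)=S(f\circ\phi_x)\circ\phi_x^{-1}.
\]
Composition with $\phi_x$ is an isometry. It preserves alternance and maps $\Sigma(x)$ onto $\Sigma(\bar x)$. This proves 1 and 2. Assertion 3 holds because $\phi_x$ and $\phi_x^{-1}$ depend continuously on $x$ in the uniform norm.
\end{proof}

Assertion 1 is the $\beta$-version of the optimality condition (CS) of \cite{CSU}, and it holds here on the whole interval $[a,b]$.

\section{The growth of the Lipschitz constant}\label{sec:five}

\subsection{A lower bound in several variables}

Each step of our construction costs a factor $1/\eps$, while near-best approximation costs only one such factor in total. We now show that a repeated loss is unavoidable, already for polynomials of degree one in several variables. We identify $\R^2$ with $\mathbb C$, and $\ip{\cdot}{\cdot}$ now denotes the usual real inner product.

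\begin{thm}\label{thm:low}
Let $d\ge1$ and $N=2d+1$. Let $G$ be the space of real affine functions on the convex body
\[
Q=\{t\in\mathbb C^d:\ |t_1|+\dots+|t_d|\le2/3\}.
\]
Let $0<\eps\le1/121$ and $q=\lfloor1/(11\sqrt\eps)\rfloor$. If $S:C(Q)\to G$ is $\Lambda$-Lipschitz and $S(f)$ is $\beta$-balanced for every $f$, then
\[
\Lambda\ge\frac{q^{\,d-1}}{20\,\eps}\ge22^{-d}\,(1-\beta)^{-(N+1)/4}.
\]
\end{thm}

\begin{proof}
We build a loop of functions of length $O(\eps)$ along which the coefficient of $t_k$ is forced to turn $q^{k-1}$ times around the origin.

\medskip
i) \textbf{The loop.} Let $\theta=\eps/3$. Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb C^d$, and set $e_{d+1}=0$. For $|\zeta|=1$, define
\[
\gamma_0(\zeta)=-\theta\zeta e_1,\qquad\gamma_k(\zeta)=\tfrac12\zeta e_k-\theta\zeta^qe_{k+1},\quad k=1,\dots,d.
\]
These are disjoint simple closed curves in $Q\setminus\{0\}$. Let $Z$ be their union with $\{0\}$. For $|\alpha|=1$, define $F_\alpha$ on $Z$ by
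\[
F_\alpha(0)=-1,\qquad F_\alpha(\gamma_0(\zeta))=1-12\eps(1-\ip{\zeta}{\alpha}),
\]
and $F_\alpha=1/2$ on $\gamma_1,\dots,\gamma_d$.

We can write $F_\alpha=A+12\eps\ip{B}{\alpha}$, where $A$ and $B$ are continuous and independent of $\alpha$, and $|B|\le1$. Extend $A$ and $B$ continuously to $Q$, keeping $|B|\le1$. Truncate the resulting function to $[-1,1]$ and multiply it by $\max(0,1-\mathrm{dist}(t,Z)/\delta)$. We obtain $f_{\alpha,\delta}\in C(Q)$, equal to $F_\alpha$ on $Z$, with
\[
\|f_{\alpha,\delta}\|\le1,\qquad\|f_{\alpha,\delta}-f_{\alpha',\delta}\|\le12\eps|\alpha-\alpha'|.
\]
The maps $\alpha\mapsto S(f_{\alpha,\delta})$ are $12\eps\Lambda$-Lipschitz, and they are uniformly bounded by (\ref{near}). Along a sequence $\delta\to0$, they converge uniformly to a $12\eps\Lambda$-Lipschitz map $\alpha\mapsto g_\alpha$. Write
\[
g_\alpha(t)=-x-\sum_{k=1}^d\ip{w_k}{t_k},
\]
where $x\in\R$ and $w_k\in\mathbb C$ depend on $\alpha$.

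\medskip
ii) \textbf{Bounds on the coefficients.} Fix $\alpha$. Along a subsequence, $\|f_{\alpha,\delta}-S(f_{\alpha,\delta})\|$ tends to some $M\le1/\beta\le1+2\eps$. The residual $r=F_\alpha-g_\alpha$ satisfies $|r|\le M$ on $Z$. With $w_{d+1}=0$, we have
\[
r(\gamma_k(\zeta))=\tfrac12+x+\tfrac12\ip{\zeta}{w_k}-\theta\ip{\zeta^q}{w_{k+1}},\qquad k\ge1.
\]
Let $W=\max_k|w_k|$. Comparing two opposite values of $\zeta$ for an index attaining this maximum gives $(1-2\theta)W\le2M$. Thus $W\le3$, and every term containing $\theta$ is at most $\eps$ in absolute value.

The points $0$ and $\gamma_0(\alpha)$ give $1-x\le M$ and $1+x-\eps\le M$. Hence,
\[
-2\eps\le x\le3\eps,\qquad\beta M\ge(1-\eps)(1-\eps/2)\ge1-2\eps .
\]
The inequality $r\le M$ on $\gamma_k$ now gives $|w_k|\le1+10\eps$. It follows that
\begin{equation}\label{small}
\|g_\alpha\|\le3\eps+\tfrac23(1+10\eps)<\beta M .
\end{equation}

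\medskip
iii) \textbf{The balancing points.} Take (\ref{bal}) for $f_{\alpha,\delta}$ with at most $N+1$ points. Pass to a subsequence along which the signs are constant and the points and weights converge, and discard the zero weights. The second condition in (\ref{bal}) passes to the limit.

Let $(t,s)$ be one of the limit points. By (\ref{small}), $t\in Z$. Moreover, $s(\lambda F_\alpha(t)-g_\alpha(t))\ge\beta M$ for some $\lambda\in[0,1]$, which is a limit of values of the cut-off factor. By (\ref{small}) again, $sF_\alpha(t)>0$, and so $s\,r(t)\ge\beta M\ge1-2\eps$. In particular, the sign is $-1$ at the origin and $+1$ on the curves.

If $t=\gamma_0(\zeta)$, the inequality $r(t)\ge1-2\eps$ gives $\ip{\zeta}{\alpha}\ge1/2$. The angle between $\zeta$ and $\alpha$ is then at most $\pi/3$.

If $t=\gamma_k(\zeta)$ with $k\ge1$, it gives $\ip{\zeta}{w_k}\ge1-12\eps$. Then $|w_k|\ge0.9$, and the angle $\varphi$ between $\zeta$ and $w_k$ satisfies
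\[
2\varphi^2/\pi^2\le1-\cos\varphi\le22\eps .
\]
Therefore $\varphi\le11\sqrt\eps\le1/q$.

\medskip
iv) \textbf{Winding numbers.} Let $I_k$ be the set of indices of the limit points which lie on $\gamma_k$, and let $\zeta_i$ be their parameters. Apply (\ref{bal}) to the constant function $1$. This shows that some $I_k$ is nonempty. Next, apply it to the real and imaginary parts of the coordinates:
\[
\tfrac12\sum_{I_1}y_i\zeta_i=\theta\sum_{I_0}y_i\zeta_i,\qquad
\tfrac12\sum_{I_k}y_i\zeta_i=\theta\sum_{I_{k-1}}y_i\zeta_i^{\,q},\quad k=2,\dots,d.
\]
By iii), the terms of each sum lie in a sector of half-angle $\pi/3$. Its axis is $w_k$ for a left-hand side, and $\alpha$ or $w_{k-1}^q$ for a right-hand side. Hence, a sum vanishes only if it is empty.

It follows that all the $I_k$ are nonempty, so that $|w_k|\ge0.9$ for all $k$. It also follows that the angles between $w_1$ and $\alpha$, and between $w_k$ and $w_{k-1}^q$, are at most $2\pi/3<\pi$.

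These conclusions hold for every $\alpha$. When $\alpha$ goes once around the unit circle, $w_1$ therefore has winding number $1$, and $w_d$ has winding number $q^{d-1}$. The path of $w_d$ has length at least $1.8\pi q^{d-1}$. On the other hand,
\[
\tfrac23|w_d(\alpha)-w_d(\alpha')|\le\|g_\alpha-g_{\alpha'}\|\le12\eps\Lambda|\alpha-\alpha'|,
\]
so this length is at most $36\pi\eps\Lambda$. This proves the first inequality. The second follows from $q\ge1/(22\sqrt\eps)$.
\end{proof}

Thus, for odd $N\ge3$, the best constant valid for all $N$-dimensional spaces lies between $c_N(1-\beta)^{-(N+1)/4}$ and $C_N(1-\beta)^{-(N+1)}$ when $\beta$ is close to $1$. For a fixed $\beta\in[0.998,1)$ we have $q\ge2$, so this constant also grows at least exponentially with $N$.

\subsection{Relation to earlier work and a remaining question}

Known Lipschitz estimates for exact best approximation depend on the function or on a finite mesh; see Cline \cite{Cline} and the sharp discrete constants of Damelin and Werman \cite{DW}. Cellina's approximate selection theorem \cite{Cel} provides continuous maps close to the graph of the metric projection, but no modulus of continuity. The Lipschitz selection results of Al'brecht \cite{Alb} and of Fefferman and Shvartsman \cite{FS} concern convex sets of admissible values.

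The use of the Steiner point as a Lipschitz selector is classical. Applied to $K_0$ alone, it gives a near-best operator with a constant of order $1/(1-\beta)$. The $N$ further cuts are what produce the alternance, and Theorem~\ref{thm:low} shows that the two problems have different orders of stability in general. Passing from approximate to exact dual certificates is also a theme of Dadush, V\'egh and Zambelli \cite{DVZ}. They count oracle calls in terms of a condition number, whereas our concern is the dependence on the data.

Our lower bound uses functions of several variables, and it does not apply to Haar spaces. For $\Pi_n$ with $n\ge2$ and $\beta$ close to $1$, we have proved only that
\[
c_n(1-\beta)^{-1}\le\Lambda_n(\beta)\le C_n(1-\beta)^{-(n+2)}.
\]
We do not know whether the order $(1-\beta)^{-1}$, which is exact for $n=1$, remains exact for higher degrees and for splines.

\end{document}
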